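# Every Bonferroni-Based Step-Down Procedure Has a Step-Up Counterpart under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clinical trials and safety analyses, the familywise error rate (FWER) is often controlled by a step-down procedure whose critical values are tailored to the problem through weights, a graph, or the null distributions of discrete tests. Holm's critical values may be used in the more powerful step-up order when the $p$-values are positively dependent. For tailored critical values this has been known only in special cases, and direct attempts can fail. In this paper it is shown that every monotone system of Bonferroni critical values has a step-up counterpart. It rejects everything that the step-down procedure rejects, uses $O(m^2)$ critical values for $m$ hypotheses, and strongly controls the FWER under positive regression dependence. The proof rests on a new covering lemma. A near converse determines, up to second order, the worst-case FWER of every monotone procedure whose decisions do not use the sizes of the non-rejected $p$-values. In particular, any such procedure with level $\alpha$ under independence has level at most $-\log(1-\alpha)$ under positive regression dependence. Applications include discrete tests, all graphical procedures, and rules that reject clusters of hypotheses.

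## 1 Introduction

A clinical trial usually tests several hypotheses, and the probability of rejecting any true one, the FWER, must be kept below a level $\alpha$. The two standard tools share the critical values $\alpha/m,\dots,\alpha/2,\alpha$. The Holm procedure [13] starts from the smallest $p$-value and is valid under any dependence. The Hochberg procedure [12] starts from the largest, rejects at least as much, and is valid under positive dependence by the Simes inequality [17, 3].

The step-down half of this pair has a general theory. Hommel, Bretz and Maurer [14] and Goeman and Solari [9] showed that critical values may depend in any way on the set of remaining hypotheses, provided that they are monotone in that set and satisfy the Bonferroni inequality. This covers weighted, gatekeeping and graphical procedures [5]. It also covers procedures for discrete data that refine the idea of Tarone [19], such as those of Ristl et al. [16] and Zhu and Guo [21].

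The step-up half has been treated case by case. Tamhane and Liu [18] found that reversing the order of two weighted Holm procedures can destroy FWER control or monotonicity. Dmitrienko et al. [7] used truncated Hochberg tests in gatekeeping, and Xi and Bretz [20] treated symmetric graphs. Gou [10] proposed a reverse graphical approach that grows graphs from single vertices, with sufficient conditions on the graph for error control. Bretz et al. [6] and Lu [15] used closed weighted Simes tests, which in general involve $2^m-1$ intersections. For discrete data, Zhu and Guo [21] used their step-down constants in step-up order. They proved FWER control for identically distributed null $p$-values and for two hypotheses with two-point supports, and supported the general case by simulation. Their procedure suggests a much broader question: can *every* valid system of step-down critical values be used in step-up order?

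We show that it can, if "step-up" is taken to mean the largest self-consistent rejection set rather than a reversed ranking. The results are as follows.

(i) The step-up counterpart of any monotone Bonferroni system controls the FWER under positive regression dependence (Theorem 3.1).

(ii) If positive dependence holds only within blocks, one may step up within blocks and down across them (Theorem 3.2). The classical step-down theorem is the case of singleton blocks.

(iii) Under positive regression dependence, the FWER of *any* procedure is bounded in terms of the outcomes in which a hypothesis is the sole rejection in a subset. For monotone procedures that ignore the sizes of non-rejected $p$-values, the bound is sharp to first order, and independence is nearly least favorable (Theorem 3.3).

Section 2 gives notation and existing procedures, and Section 3 presents the new procedures and their properties. Section 4 contains applications, Section 5 an example, and Section 6 concluding remarks. The proofs are in the appendix.

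## 2 Preliminary

Let $P_1,\dots,P_m$ be $p$-values for $H_1,\dots,H_m$, and let $I_0\subseteq[m]=\{1,\dots,m\}$ index the true nulls. We write $I+i$ for $I\cup\{i\}$, $I-i$ for $I\setminus\{i\}$, and $R^c$ for $[m]\setminus R$. FWER control is always meant in the strong sense.

**Assumption 2.1.** Each $P_i$ takes values in a set $\mathbb P_i$ that is either $[0,1]$ or a finite subset of $(0,1]$. If $H_i$ is true, $P_i$ has distribution function $F_i$, with $F_i(u)=u$ for $u\in\mathbb P_i$.

Thus $F_i(u)\le u$ for all $u\in[0,1]$, and $1\in\mathbb P_i$. Put $p_i^*=\min\mathbb P_i$. For conditional tests, all assumptions are understood to hold given the margins of all the tests.

**Assumption 2.2 (PRDS).** For each $i\in I_0$ and each bounded non-decreasing function $\phi$ of the true null $p$-values, $E(\phi\mid P_i\le u)$ is non-decreasing in $u$ on $\{u:F_i(u)>0\}$.

This is implied by the condition of Benjamini and Yekutieli [3], and it holds for independent null $p$-values. Nothing is assumed about the joint behavior of the false null $p$-values.

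**Definition 2.1.** A *critical value function* is a family of numbers $c_i(I)\in[0,1]$, $i\in I\subseteq[m]$, that is monotone:
$$c_i(I)\le c_i(J)\qquad\text{whenever } i\in J\subseteq I. \tag{1}$$
Its *Bonferroni bound* is
$$b(c)=\max_{I\subseteq[m]}\ \sum_{i\in I}F_i\big(c_i(I)\big). \tag{2}$$

The maximum is over all subsets, so logical restrictions among the hypotheses are not exploited.

**Procedure 2.1 (Step-down).** Start with $I=[m]$. While some $i\in I$ has $P_i\le c_i(I)$, reject $H_i$ and remove $i$ from $I$.

This procedure has FWER at most $b(c)$ under arbitrary dependence [14, 9]. Holm's choice is $c_i(I)=\alpha/|I|$.

For finite supports, order the $p$-values as $P_{(1)}\le\dots\le P_{(m)}$, and let $F_{(j)}$ and $\mathbb P_{(j)}$ belong to $P_{(j)}$.

**Procedure 2.2 (Modified Hochberg [21]).** Let $\alpha_k$ be the largest $u\in\bigcup_{j\ge k}\mathbb P_{(j)}$ with $\sum_{j\ge k}F_{(j)}(u)\le\alpha$. If there is none, let $\alpha_k=\max\{\alpha_{k-1},\alpha/(m-k+1)\}$, where $\alpha_0=0$. Reject the hypotheses with the $k$ smallest $p$-values, for the largest $k$ such that $P_{(k)}\le\alpha_k$.

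## 3 Proposed Step-Up Procedures

### 3.1 A new step-up procedure

Procedure 2.1 begins with nothing rejected and collects rejections. Its counterpart begins with nothing accepted and collects acceptances.

**Procedure 3.1 (Step-up).** Start with $A=\emptyset$. While some $i\notin A$ has $P_i>c_i(A+i)$, add $i$ to $A$. Then reject all $H_i$ with $i\notin A$.

At most $m(m+1)/2$ critical values are evaluated. Holm's function gives the Hochberg procedure. Borrowing a term from Blanchard and Roquain [4], call $R\subseteq[m]$ *self-consistent* if
$$P_i\le c_i(R^c+i)\qquad\text{for all } i\in R. \tag{3}$$
In words, each member of $R$ would be rejected by the step-down rule if it were tested last.

**Proposition 3.1.** *Whatever the order of the acceptances, Procedure 3.1 rejects the largest self-consistent set. This set contains all rejections of Procedure 2.1.*

The justification in (3) is circular, since the members of $R$ support one another. Under positive dependence this circularity costs nothing.

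**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Procedure 3.1 has FWER at most $b(c)$, for every $m$ and every critical value function $c$.*

The proof uses only that $F_i$ is the null distribution function of $P_i$. Hence the bound $\max_I\sum_{i\in I}c_i(I)$ holds for any valid $p$-values satisfying Assumption 2.2.

The main step is deterministic. It replaces the exponentially many Bonferroni constraints by one vector of weights.

**Lemma 3.1 (Covering lemma).** *Let $N$ be a finite set. Let $w_i(I)\ge0$, $i\in I\subseteq N$, be monotone as in (1), with $\sum_{i\in I}w_i(I)\le b$ for all $I\subseteq N$. Then there are $\lambda_i\ge0$ with $\sum_{i\in N}\lambda_i\le b$ such that*
$$\sum_{i\in R}\frac{\lambda_i}{w_i\big((N\setminus R)+i\big)}\ \ge\ 1 \tag{4}$$
*for every nonempty $R\subseteq N$ for which all the denominators are positive.*

The weights appear only in the proof. The procedure never computes them.

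**Remark 3.1.** Call $c$ *exhaustive* if $\sum_{i\in I}c_i(I)=\alpha$ for every nonempty $I$. In that case Theorem 3.1 has a short proof. Let $R$ be self-consistent and let $S=R\cap J$ be nonempty. For $i\in S$,
$$P_i\le c_i\big((J\setminus S)+i\big)\le\alpha-\sum_{j\in J\setminus S}c_j(J)=\sum_{j\in S}c_j(J).$$
So the weighted Simes test [2] rejects the intersection $J$. Procedure 3.1 is then a shortcut of the closed test of [6], which may reject more.

This argument breaks down when some of the level is unspent, as it nearly always is with discrete tests. Nor can the unspent level always be redistributed. Take $m=3$ and $\alpha=0.05$, and suppose each test attains $0.01$ and $0.04$. With indices modulo 3, give $i$ the level $0.04$ and $i+1$ the level $0.01$ in the pair $\{i,i+1\}$. No level in a pair can be raised, and by (1) the full set can spend at most $0.03$. Lemma 3.1 handles all such cases at once.

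### 3.2 A new blockwise procedure

Positive dependence is often credible only within groups of endpoints, such as body systems. Fix a partition of $[m]$ into blocks.

**Procedure 3.2 (Blockwise step-up).** Start with $I=[m]$. While there are a block $B$ and a nonempty $S\subseteq B\cap I$ with
$$P_i\le c_i\big((I\setminus S)+i\big)\qquad\text{for all } i\in S,$$
reject the hypotheses in $S$ and replace $I$ by $I\setminus S$.

The largest such $S$ in $B$ is found by applying Procedure 3.1 to $B\cap I$ with critical values $c_i(J\cup(I\setminus B))$. Singleton blocks give Procedure 2.1, and a single block gives Procedure 3.1.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and the true null $p$-values of each block satisfy Assumption 2.2. Then Procedure 3.2 has FWER at most $b(c)$, whatever the dependence between blocks. Its rejections do not depend on the order of the steps, and they can only increase when blocks are merged.*

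### 3.3 The error rate of a general procedure

Let $\mathcal M$ be any measurable procedure, mapping $p\in\prod_i\mathbb P_i$ to a rejection set $\mathcal M(p)\subseteq[m]$. Define
$$c^{\mathcal M}_i(I)=\sup\big\{p_i:\ \mathcal M(p)\cap I=\{i\}\big\},\qquad b(\mathcal M)=\max_I\sum_{i\in I}c^{\mathcal M}_i(I),$$
with $\sup\emptyset=0$. Thus $c_i^{\mathcal M}(I)$ is the largest $p$-value at which $H_i$ can be the only rejection in $I$.

**Definition 3.1.** The procedure $\mathcal M$ is *$p$-value monotone* if lowering $p$-values never removes a rejection. It is *stable* if replacing all non-rejected $p$-values by $1$ leaves the rejection set unchanged.

Procedures 2.1 and 3.1 have both properties, as shown in Section 7.1. These include all rank-based step-down and step-up procedures with non-decreasing constants.

Let $\mathrm{FWER}_+(\mathcal M)$ be the supremum of the FWER over all $I_0$ and all joint distributions satisfying Assumptions 2.1 and 2.2. Let $\mathrm{FWER}_0(\mathcal M)$ be the maximum over $I_0$ when the true null $p$-values are independent and each false null $p$-value equals $p_i^*$.

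**Theorem 3.3.**

(i) *Every procedure $\mathcal M$ is contained in Procedure 3.1 with $c=c^{\mathcal M}$, and $\mathrm{FWER}_+(\mathcal M)\le b(\mathcal M)$.*

(ii) *If $\mathcal M$ is $p$-value monotone and stable, then*
$$1-e^{-b(\mathcal M)}\ \le\ \mathrm{FWER}_0(\mathcal M)\ \le\ \mathrm{FWER}_+(\mathcal M)\ \le\ b(\mathcal M).$$
*In particular, if $\mathcal M$ has level $\alpha$ under independence, it has level $-\log(1-\alpha)$ under PRDS.*

For $\alpha=0.05$ this level is $0.0513$. Up to that margin, the procedures of Section 3.1 form a complete class: every monotone stable procedure with level $0.05$ under independence is contained in one with $b(c)\le0.0513$.

For uniform nulls and $c_i(I)=\alpha v_i(I)$ the margin disappears. Letting $\alpha\to0$ shows that the condition $\sum_{i\in I}v_i(I)\le1$ for all $I$ is necessary and sufficient for Procedure 3.1 to be valid under PRDS at all levels.

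**Remark 3.2.** Stability cannot be dropped from (ii). For $\theta\in[1/2,1)$, reject $H_i$ when
$$P_i\le\frac{\alpha(1-\theta)}{1+\#\{j:P_j>\theta\}}.$$
This adaptive Bonferroni rule is monotone and has level $\alpha$ under independence [8, 11]. Let all hypotheses be true. With probability $\theta$ draw the $p$-values independently from $U[0,\theta]$, and otherwise from $U(\theta,1]$. The marginals are uniform, and the vector is stochastically increasing in each conditioning value $P_i$, so PRDS holds. Yet the FWER tends to $\theta$ as $m\to\infty$.

### 3.4 Statistical properties

In most applications, $P_i\le c_i(I)$ is equivalent to $q_i(I)\le\alpha$ for a statistic $q_i(I)$ that does not involve $\alpha$. Adjusted $p$-values then take one pass to compute.

**Proposition 3.2.** *Put $A_0=\emptyset$. For $k=1,\dots,m$, let $i_k$ maximize $q_i(A_{k-1}+i)$ over $i\notin A_{k-1}$, let $a_k$ be the maximum, and put $A_k=A_{k-1}+i_k$. At any level $\alpha<1$, Procedure 3.1 rejects $H_{i_k}$ if and only if*
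$$\tilde P_{i_k}:=\min\{1,a_1,\dots,a_k\}\le\alpha.$$
*In particular, the procedure is $\alpha$-consistent.*

The covering lemma also shows what is lost without positive dependence. Let $L$ be the largest number of distinct positive values taken by $I\mapsto F_i(c_i(I))$ for a single $i$.

**Proposition 3.3.** *Under Assumption 2.1 alone, Procedure 3.1 has FWER at most $\min\{L,\,2+\log m\}\,b(c)$. The order $\log m$ cannot be improved: for $m=2^d$, $d\ge1$, and $0<b\le2/(d+1)$, there are uniform null $p$-values and a function $c$ with $b(c)=b$ for which the FWER is at least $(d+1)b/2$.*

## 4 Applications

### 4.1 Discrete data

Ristl et al. [16] choose unequal critical values for discrete tests by integer programming or by a greedy rule, and impose (1) to obtain consonance. By Theorem 3.1, all such critical values may be used in step-up order under PRDS.

The equal-threshold choice of [21] is
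$$c_i(I)=\max\Big\{u\in\mathbb P_i:\ \sum_{j\in I}F_j(u)\le\alpha\Big\}, \tag{5}$$
with $\max\emptyset=0$. For this choice $q_i(I)=\sum_{j\in I}F_j(P_i)$, and we obtain the following special case.

**Corollary 4.1.** *Under Assumptions 2.1 and 2.2, Procedure 2.2 controls the FWER at level $\alpha$ for every $m$. Assumption 2.2 is unnecessary if each test has at most one attainable $p$-value in $(0,\alpha]$.*

### 4.2 Graphical procedures

A graph with initial weights and a transition matrix defines weights $v_i(I)$ by successive removal of vertices. These weights satisfy (1), sum to at most one on each $I$, and are computable in polynomial time [5, 6].

Theorems 3.1 and 3.2 therefore give step-up and blockwise versions of every graphical procedure, with $c_i(I)=\alpha v_i(I)$. No condition on the transition matrix is needed. Both versions reject everything that the usual graphical procedure rejects.

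### 4.3 Clusters of hypotheses

The gain of Hochberg over Holm is usually small, but other critical value functions can gain much more. Let $\mathcal F$ be any family of nonempty subsets of $[m]$, with levels $t_C\in[0,1]$ for $C\in\mathcal F$. The *cluster rule* rejects every hypothesis that lies in some $C\in\mathcal F$ with $\max_{i\in C}P_i\le t_C$.

Call a subfamily *irredundant* if each member has a point that lies in no other member. Let $\beta$ be the maximum of $\sum_Ct_C$ over irredundant subfamilies.

**Corollary 4.2.** *For uniform null $p$-values, the cluster rule satisfies $1-e^{-\beta}\le\mathrm{FWER}_+\le\beta$. In particular, under PRDS each of the following rules controls the FWER at level $\alpha$.*

(i) *Given a tree of nested groups, reject every group $C$ whose $p$-values are all at most $\alpha|C|/m$.*

(ii) *Given an ordering of the hypotheses, reject every run of $k\ge1$ consecutive hypotheses whose $p$-values are all at most $\alpha(k+1)/(2m)$.*

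These statements concern the individual hypotheses, and there is no penalty for searching over cluster sizes.

Rule (ii) contains the Bonferroni procedure. Suppose the $p$-values happen to come in runs of $k$ equal values. The rule then uses more than half of the threshold $\alpha k/m$ that would be available if the runs were known. Holm and Hochberg use about $\alpha/m$ when a small fraction of the hypotheses is rejected.

## 5 A clinical safety example

The artificial data in Table 1 concern seven adverse events in three body systems, with equal exposure in the two groups. Each $P_i$ is a one-sided binomial exact $p$-value.

Let $B(i)$ be the body system of event $i$, and let $K(I)$ be the number of systems that meet $I$. Divide $\alpha$ equally among those systems and use (5) within each. This gives a critical value function with $b(c)\le\alpha$ and
$$q_i(I)=K(I)\sum_{j\in I\cap B(i)}F_j(P_i).$$

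**Table 1.** Raw and adjusted $p$-values.

| Event | System | Study | Control | $P_i$ | Procedure 2.2 | Procedure 2.1 | Procedure 3.1 |
|---|---|---|---|---|---|---|---|
| 1 | A | 9 | 1 | 0.0107 | 0.0537 | 0.0645 | 0.0322 |
| 2 | A | 9 | 1 | 0.0107 | 0.0537 | 0.0645 | 0.0322 |
| 3 | A | 6 | 0 | 0.0156 | 0.0586 | 0.0645 | 0.0469 |
| 4 | B | 7 | 3 | 0.1719 | 0.6875 | 0.6875 | 0.6875 |
| 5 | B | 5 | 5 | 0.6230 | 0.8281 | 1.0000 | 0.8281 |
| 6 | C | 6 | 4 | 0.3770 | 0.8281 | 1.0000 | 0.8281 |
| 7 | C | 4 | 6 | 0.8281 | 0.8281 | 1.0000 | 0.8281 |

At $\alpha=0.05$, the step-down and modified Hochberg procedures flag nothing, while Procedure 3.1 flags all three events of system A. Procedure 3.2 with the systems as blocks flags the same three. Positive dependence is therefore needed only within systems.

## 6 Conclusions

Monotonicity and the Bonferroni inequality justify a step-down procedure under arbitrary dependence. We have shown that the same two conditions justify its step-up counterpart under positive regression dependence. Among monotone stable procedures these counterparts are complete, up to the difference between $\alpha$ and $-\log(1-\alpha)$.

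The completeness statement does not extend to procedures that use the non-rejected $p$-values, such as closed Simes tests. It would be useful to incorporate logical restrictions among the hypotheses. We also do not know whether, for non-exhaustive $c$, Procedure 3.1 is always contained in some closed weighted Simes test.

## 7 Appendix

### 7.1 Proof of Proposition 3.1

Let $R$ be self-consistent. If $A\subseteq R^c$ and $i\in R$, then by (1),
$$P_i\le c_i(R^c+i)\le c_i(A+i).$$
So no element of $R$ is ever added to $A$. When the procedure stops, $A^c$ is self-consistent. Hence $A^c$ is the largest self-consistent set.

Let $R$ be the rejection set of Procedure 2.1. When $i\in R$ is rejected, the current set $I$ contains $R^c+i$. Thus $P_i\le c_i(I)\le c_i(R^c+i)$, and $R$ is self-consistent.

We also check the properties in Definition 3.1. Lowering $p$-values preserves self-consistency, so Procedure 3.1 is monotone. Raising non-rejected $p$-values preserves (3) for the rejected set, and by monotonicity it creates no rejection. So the procedure is stable.

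For Procedure 2.1, either change of the $p$-values leaves the original sequence of rejections permissible. Its outcome does not depend on the order of the steps, by the last paragraph of Section 7.4. So it is monotone and stable as well. ∎

### 7.2 Proof of Lemma 3.1

We may assume that all $w_i(I)$ are positive. Otherwise, apply the result to $w_i(I)+\eta$ with bound $b+\eta|N|$, and take a limit point of the resulting vectors $\lambda$ as $\eta\downarrow0$.

We use induction on $|N|$. The step spends part of the budget on one index and passes to a residual problem, in the spirit of the local-ratio method [1]. If $N=\{j\}$, take $\lambda_j=w_j(N)$.

Otherwise fix $j\in N$, and put $N'=N-j$ and $\varepsilon=w_j(N)$. For $i\in I\subseteq N'$ define
$$w'_i(I)=\max\left\{w_i(I+j),\ \ \Big(1-\frac{\varepsilon}{w_j(I-i+j)}\Big)\,w_i(I)\right\}. \tag{6}$$
By monotonicity, $w_j(I-i+j)\ge\varepsilon$. So the factor in parentheses is non-negative, and it does not increase as $I$ grows. Hence $w'$ is positive and monotone.

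**Step 1.** We show that $\sum_{i\in I}w_i'(I)\le b-\varepsilon$ for all $I\subseteq N'$.

Let $U$ be the set of $i\in I$ for which the second entry in (6) is strictly larger than the first. Put
$$\rho=\sum_{i\in I\setminus U}w_i(I+j),\qquad \sigma=\sum_{i\in U}w_i(I).$$
If $U=\emptyset$, the constraint for $I+j$ gives $\rho\le b-w_j(I+j)\le b-\varepsilon$, as required.

If $U\ne\emptyset$, choose $k\in U$ to maximize $w_j(I-k+j)$, and call the maximum $h$. The sets $I$ and $I-k+j$ both contain $I\setminus U$ and are both contained in $I+j$. Their constraints and monotonicity therefore give
$$\rho+\sigma\le b\qquad\text{and}\qquad\rho+h\le b.$$
Since $\varepsilon\le h$,
$$\sum_{i\in I}w'_i(I)\le\rho+\Big(1-\frac\varepsilon h\Big)\sigma\le\rho+\Big(1-\frac\varepsilon h\Big)(b-\rho)=b-\varepsilon\,\frac{b-\rho}{h}\le b-\varepsilon .$$

**Step 2.** By induction there are $\lambda_i\ge0$, $i\in N'$, with sum at most $b-\varepsilon$, that satisfy (4) for $w'$ on $N'$. Set $\lambda_j=\varepsilon$. Let $R\subseteq N$ be nonempty, and put $A=N\setminus R$.

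*Case 1: $R=\{j\}$.* The sum in (4) is $\varepsilon/w_j(N)=1$.

*Case 2: $j\notin R$.* Here $N'\setminus R=A-j$. The first entry in (6) gives $w'_i(A-j+i)\ge w_i(A+i)$ for $i\in R$. Hence
$$\sum_{i\in R}\frac{\lambda_i}{w_i(A+i)}\ge\sum_{i\in R}\frac{\lambda_i}{w'_i(A-j+i)}\ge1 .$$

*Case 3: $j\in R$ and $R-j\ne\emptyset$.* Here $N'\setminus(R-j)=A$. Put $\gamma=\varepsilon/w_j(A+j)\in(0,1]$. The second entry in (6) gives $w_i'(A+i)\ge(1-\gamma)\,w_i(A+i)$ for $i\in R-j$. Hence
$$\sum_{i\in R}\frac{\lambda_i}{w_i(A+i)}\ \ge\ \gamma+(1-\gamma)\sum_{i\in R-j}\frac{\lambda_i}{w'_i(A+i)}\ \ge\ 1 .$$

This proves (4) in all cases. ∎

### 7.3 Proof of Theorem 3.1

Assume $I_0\neq\emptyset$. Let $S$ be the largest subset of $I_0$ such that
$$P_i\le c_i\big((I_0\setminus S)+i\big)\qquad\text{for all } i\in S.$$
It exists by Proposition 3.1 applied to $I_0$. It depends only on the true null $p$-values, and it can only shrink when they increase. If $R$ is self-consistent, then by (1) the set $R\cap I_0$ satisfies the displayed condition. Hence $\mathrm{FWER}\le\Pr(S\ne\emptyset)$.

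For $i\in I_0$ put $\tau_i=c_i((I_0\setminus S)+i)$. This is a non-increasing function of the true null $p$-values, and it takes finitely many values. For $i\in S$ we have $P_i\le\tau_i$, so $F_i(\tau_i)\ge F_i(P_i)>0$ almost surely.

Apply Lemma 3.1 with $N=I_0$ and $w_i(I)=F_i(c_i(I))$. This gives non-random $\lambda_i\ge0$ with $\sum_i\lambda_i\le b(c)$. Taking $R=S$ in (4), we have almost surely
$$\mathbf 1\{S\ne\emptyset\}\le\sum_{i\in I_0}\lambda_iZ_i,\qquad Z_i=\frac{\mathbf 1\{P_i\le\tau_i\}}{F_i(\tau_i)}, \tag{7}$$
where $Z_i=0$ if $F_i(\tau_i)=0$.

It remains to show that $EZ_i\le1$. This is the standard argument of [3, 4], which we include for completeness. Let $t_1<\dots<t_n$ be the values of $\tau_i$ at which $F_i$ is positive. Then
$$EZ_i=\sum_{l=1}^n\Big[\Pr(\tau_i\le t_l\mid P_i\le t_l)-\Pr(\tau_i<t_l\mid P_i\le t_l)\Big].$$
The indicator of $\{\tau_i\le t_l\}$ is non-decreasing in the true null $p$-values. By Assumption 2.2, for $l<n$,
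$$\Pr(\tau_i\le t_l\mid P_i\le t_l)\le\Pr(\tau_i\le t_l\mid P_i\le t_{l+1})\le\Pr(\tau_i<t_{l+1}\mid P_i\le t_{l+1}).$$
So the sum telescopes to at most $1$. Taking expectations in (7) gives $\mathrm{FWER}\le b(c)$. ∎

### 7.4 Proof of Theorem 3.2

Consider the first step that rejects a true null, and let $B$ and $S$ be the block and set used. At that step $I\supseteq I_0$. By (1), the nonempty set $S_0=S\cap I_0$ satisfies
$$P_i\le c_i\big((I_0\setminus S_0)+i\big)\qquad\text{for all } i\in S_0.$$
So $S_0$ is self-consistent for the problem on $B\cap I_0$ with critical values $c_i(J\cup(I_0\setminus B))$. By Theorem 3.1, such a nonempty set exists with probability at most
$$b_B=\max_{J\subseteq B\cap I_0}\ \sum_{i\in J}F_i\big(c_i(J\cup(I_0\setminus B))\big).$$
Let $J_B$ attain this maximum, and put $J^*=\bigcup_BJ_B$. For every $B$ we have $J^*\subseteq J_B\cup(I_0\setminus B)$. Hence
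$$\mathrm{FWER}\le\sum_Bb_B\le\sum_{i\in J^*}F_i\big(c_i(J^*)\big)\le b(c).$$

Now let $I'$ be a set at which the procedure stops. Suppose $I\supseteq I'$, and let $S$ be a permitted step from $I$. If $S\cap I'$ were nonempty, it would by (1) be a permitted step from $I'$. So $I\setminus S\supseteq I'$, and every run stays above $I'$. The final set is therefore unique. Merging blocks only adds permitted steps, so it can only shrink the final set. ∎

### 7.5 Proof of Theorem 3.3

(i) If $\mathcal M(p)\cap I=\{i\}$ and $i\in J\subseteq I$, then $\mathcal M(p)\cap J=\{i\}$. So $c^{\mathcal M}$ satisfies (1), and $b(c^{\mathcal M})\le b(\mathcal M)$.

Let $R=\mathcal M(p)$ and $i\in R$. Then $\mathcal M(p)\cap(R^c+i)=\{i\}$, so $p_i\le c_i^{\mathcal M}(R^c+i)$. Thus $R$ is self-consistent. Apply Proposition 3.1 and Theorem 3.1.

(ii) Only the first inequality needs proof. Let $I$ attain $b(\mathcal M)$. Take $I_0=I$, with independent null $p$-values and $P_j=p_j^*$ for $j\notin I$.

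Suppose $\mathcal M(p)\cap I=\{i\}$. Obtain $p'$ from $p$ by replacing the non-rejected coordinates by $1$. By stability, $i\in\mathcal M(p')$. Moreover $p'_i=p_i$, and $p_j'=1$ for $j\in I-i$. Whenever $P_i\le p_i$ we have $P\le p'$ coordinatewise, so $H_i$ is rejected by monotonicity.

This holds for every such $p$, and $F_i(p_i)=p_i$. So $H_i$ is rejected on an event that depends only on $P_i$ and has probability $c_i^{\mathcal M}(I)$. By independence,
$$\mathrm{FWER}_0(\mathcal M)\ge1-\prod_{i\in I}\big(1-c_i^{\mathcal M}(I)\big)\ge1-e^{-b(\mathcal M)}.$$
Finally, $\mathrm{FWER}_0(\mathcal M)\le\alpha$ gives $b(\mathcal M)\le-\log(1-\alpha)$. ∎

### 7.6 Proof of Proposition 3.2

Let $k$ be the first index with $a_k\le\alpha$, and put $k=m+1$ if there is none. Accepting $i_1,\dots,i_{k-1}$ in turn is a permitted run of Procedure 3.1, and no further acceptance is possible. By Proposition 3.1, the rejected indices are exactly $i_k,\dots,i_m$. These are the indices with $\tilde P_i\le\alpha$. ∎

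### 7.7 Proof of Proposition 3.3

Inequality (7) was obtained without Assumption 2.2. Write $b=b(c)$. The case $b=0$ follows from (7), and the case $b\ge1$ is trivial, so let $0<b<1$.

If $P_i\le\tau_i$, then $P_i=F_i(P_i)\le F_i(\tau_i)\le b$. Summing over the positive values $v$ of $F_i(\tau_i)$ gives
$$EZ_i\le\sum_v\frac{\Pr(P_i\le v)}{v}\le L.$$
This proves the bound $Lb$.

Some true null $p$-value is at most $b/m$ with probability at most $b$. Outside this event, $Z_i\le g(P_i)$, where
$$g(u)=\frac{\mathbf 1\{u\le b\}}{\max\{u,\,b/m\}}.$$
Since $g$ is non-increasing and $F_i(u)\le u$, we have $Eg(P_i)\le\int_0^1g(u)\,du=1+\log m$. This proves the bound $(2+\log m)b$.

For the lower bound, let $C$ range over the dyadic blocks of $[m]$. Put $t_C=b|C|/m$ and
$$c_i(I)=\max\{t_C:\ C\cap I=\{i\}\}.$$
Blocks that meet $I$ in different single points are disjoint, because dyadic blocks are nested or disjoint. Hence $b(c)\le b$, with equality at $I=[m]$.

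Let all nulls be true. Choose disjoint events $E_C$ with probabilities $t_C/2$, whose total is $(d+1)b/2\le1$. On $E_C$, let $P_i$ be uniform on $(t_C/2,t_C]$ for each $i\in C$. For fixed $i$ these intervals partition $(b/(2m),b]$. Outside $\bigcup_{C\ni i}E_C$, let $P_i$ be uniform on the rest of $[0,1]$.

Each $P_i$ is then uniform. On $E_C$ the set $C$ is self-consistent, so a false rejection occurs. ∎

### 7.8 Proof of Corollary 4.1

The function (5) satisfies (1). With $u=\max_{i\in I}c_i(I)$,
$$\sum_{i\in I}F_i(c_i(I))\le\sum_{i\in I}F_i(u)\le\alpha,$$
so $b(c)\le\alpha$.

The constants of Procedure 2.2 satisfy $\sum_{j\ge k}F_{(j)}(\alpha_k)\le\alpha$. In the first case of their definition this is immediate. In the second it follows from $F_j(u)\le u$ and induction on $k$.

Suppose the procedure rejects the set $R$ of the $k\ge1$ smallest $p$-values. For $i\in R$ we have $F_i(P_i)\le P_{(k)}=F_{(k)}(P_{(k)})$. Therefore
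$$\sum_{j\in R^c+i}F_j(P_i)\le\sum_{j\ge k}F_{(j)}(P_{(k)})\le\alpha .$$
So $R$ is self-consistent, and Theorem 3.1 applies.

For the last statement, every positive $F_i(c_i(I))$ is an attainable $p$-value in $(0,\alpha]$. So $L\le1$ in Proposition 3.3. ∎

### 7.9 Proof of Corollary 4.2

Put $c_i(I)=\max\{t_C:\ C\in\mathcal F,\ C\cap I=\{i\}\}$, with $\max\emptyset=0$. This function satisfies (1). For fixed $I$, the maximizing clusters form an irredundant subfamily, so $b(c)\le\beta$.

Let $R$ be the rejection set of the cluster rule, and let $i\in R$. Some cluster $C$ has $i\in C\subseteq R$ and $P_i\le t_C$. Since $C\cap(R^c+i)=\{i\}$, we have $t_C\le c_i(R^c+i)$. So $R$ is self-consistent, and Theorem 3.1 gives the upper bound.

For the lower bound, take an irredundant subfamily attaining $\beta$, and choose in each member a point lying in no other. Let these points be the true nulls, with independent $p$-values, and set all other $p$-values to $0$. The FWER is then at least $1-\prod_C(1-t_C)\ge1-e^{-\beta}$.

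In (i), the members of an irredundant subfamily are disjoint, so $\beta\le\alpha$.

In (ii), let $x_1<\dots<x_n$ be the chosen points of an irredundant family of runs $C_1,\dots,C_n$. Put $x_0=0$ and $x_{n+1}=m+1$. The run $C_l$ lies strictly between $x_{l-1}$ and $x_{l+1}$. Hence
$$\sum_{l=1}^n(|C_l|+1)\le\sum_{l=1}^n(x_{l+1}-x_{l-1})=m+1+x_n-x_1\le2m,$$
and again $\beta\le\alpha$. ∎
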